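# The Optimal Causal Rate Distortion Filter of a Positive Markov Chain Is Stable but Can Require a Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** The filter that attains the causal rate distortion function (RDF) is studied for finite Markov sources with positive transition probabilities, finite reconstruction alphabets, and single-letter distortion above its minimum level. The filter of every optimal stationary reconstruction is shown to forget a wrong prior exponentially fast, at a rate bounded in terms of the source alone. The loop formed by sensor and filter can nevertheless be forced to oscillate. For each $m\ge2$ there is an open set of sources on $14400m$ letters for which, under Hamming distortion and over an interval of low rates, every optimal stationary reconstruction contains a deterministic cycle of length $m$. No time-invariant function of the source and i.i.d. noise is then optimal. Conversely, under a linear independence condition that holds in these examples, every ergodic optimal reconstruction is a causal time-invariant function of the source, i.i.d. noise and a finite counter.

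## 1. Introduction

In Bayesian filtering the sensor is given. Stavrou and Charalambous [1] proposed to design it together with the filter, by minimizing mutual information over causal reconstruction kernels subject to a distortion constraint. They treat the stationary case, with the aim of realizing the optimal kernel by causal operations. This raises the two basic long-run questions of filtering theory. Does the optimal filter forget a wrong initial condition? Does the optimal system have a steady state determined by the source and the sensor noise?

The causal RDF goes back to Gorbunov and Pinsker [2], and the link between rate distortion and filtering to Bucy [3]; see also [4]. On a finite horizon the optimal kernel is an exponential tilt that includes a cost-to-go term [5, 6, 7], and it can be studied by dynamic programming over posterior distributions [8, 9]. The reduction to stationary processes is treated in [10], and an average-cost equation for zero-delay codes in [11]. Explicit solutions are known for Gauss–Markov sources [12] and binary symmetric Markov sources [13]. To our knowledge, neither question above has been answered for general Markov sources.

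For finite alphabets, a source with positive transition probabilities, and single-letter distortion above its minimum level, three results are obtained.

1) **Stability** (Theorem 4.2). The filter of every optimal stationary reconstruction forgets its prior at rate $\eta^t$ in relative entropy, where $\eta$ is the Dobrushin coefficient of the source.

2) **Spontaneous periodicity** (Theorem 5.1). For each $m\ge2$ there is an open set of sources and distortion matrices, including Hamming distortion, on which every optimal stationary reconstruction has a deterministic cycle of length $m$, over an interval of low rates. Every departure from the cycle costs a fixed amount of information.

3) **Realization** (Corollary 6.1, Theorem 6.2). In these examples, a steady-state realization needs a clock. Under a linear independence condition, which they satisfy, a finite clock suffices for every ergodic optimal reconstruction.

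It helps to compare with the classical problem. With a fixed memoryless sensor and a positive transition matrix, the filter is exponentially stable [14], and its steady state is a function of the past source symbols and noise. Kaijser's counterexample to ergodicity [16] needs zero transition probabilities. In the causal RDF the sensor depends on the state of the filter. A filter with the wrong prior therefore also uses the wrong sensor model, and the classical theorems do not apply. Result 1) shows that optimality itself restores stability. Result 2) shows that it does not restore mixing, even for a source that restarts independently with probability $1/4$ at every step.

Section 2 formulates the problem, and Section 3 gives the existence results. Section 4 derives necessary conditions and stability. Section 5 proves periodicity, and Section 6 treats realization.

## 2. Problem Formulation

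The alphabets $\mathcal X,\mathcal Y$ are finite, with $N=|\mathcal X|\ge2$. The source is a stationary Markov chain with transition matrix $P$, all of whose entries are positive, and invariant law $\mu$. The distortion is $\rho:\mathcal X\times\mathcal Y\to[0,\infty)$, and $D_{\min}=E\min_y\rho(X_0,y)$.

Let $\mathcal S$ be the probability simplex on $\mathcal X$ and $\mathcal S^\circ$ its relative interior. Laws are row vectors, functions are column vectors, and $\langle p,u\rangle=\sum_xp(x)u(x)$. Write $\operatorname{osc}u=\max u-\min u$. Entropy $H$ and relative entropy $\mathbb D$ are in nats.

The Dobrushin coefficient is $\eta=\frac12\max_{x,x'}\|P(x,\cdot)-P(x',\cdot)\|_1<1$. It satisfies $\operatorname{osc}Pu\le\eta\operatorname{osc}u$ and, by [17], $\mathbb D(\pi P\|\pi'P)\le\eta\,\mathbb D(\pi\|\pi')$. Hence, for $\pi'\in\mathcal S^\circ$,

$$\Gamma(\pi,\pi')\triangleq\mathbb D(\pi\|\pi')-\mathbb D(\pi P\|\pi'P)\ge(1-\eta)\,\mathbb D(\pi\|\pi').\tag{2.1}$$

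### 2.1. Causal Rate Distortion Function

**Definition 2.1.** A *causal kernel* has the form $\prod_{t=1}^nQ_t(y_t|y^{t-1},x^t)$. Let $R_n^c(D)$ be the minimum of $\frac1nI(X^n;Y^n)$ over causal kernels with $\sum_tE\rho(X_t,Y_t)\le nD$. The *causal RDF* is $R^c(D)=\lim_nR_n^c(D)$.

Concatenating kernels shows that $nR^c_n$ is subadditive, so the limit exists and is an infimum. Each $R^c_n$ is convex and nonincreasing. For $\lambda\ge0$ put $\ell_y=\lambda\rho(\cdot,y)$ and

$$g(\lambda)\triangleq\inf_D\{R^c(D)+\lambda D\}=\lim_n\frac1n\min\Big\{I(X^n;Y^n)+\sum_tE\ell_{Y_t}(X_t)\Big\}.$$

By convex duality,

$$R^c(D)=\max_{\lambda\ge0}\{g(\lambda)-\lambda D\},\qquad D>D_{\min}.\tag{2.2}$$

Let $p_t$ and $\pi_t$ be the conditional laws of $X_t$ given $Y_{<t}$ and $Y_{\le t}$, respectively. Causality and the chain rule give

$$p_{t+1}=\pi_tP,\qquad E[\pi_t|Y_{<t}]=p_t,\qquad I(X^n;Y^n)\ge\sum_{t=1}^nE[H(p_t)-H(\pi_t)].\tag{2.3}$$

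### 2.2. Stationary and Realizable Reconstructions

**Definition 2.2.** A *stationary reconstruction* is a jointly stationary process $(X_t,Y_t)_{t\in\mathbb Z}$ in which $X_{t+1}$ has law $P(X_t,\cdot)$ given $(X_{\le t},Y_{\le t})$. Its rate is $\bar I=\lim\frac1nI(X^n;Y^n)$. It is *optimal at $D$* if $E\rho(X_0,Y_0)\le D$ and $\bar I=R^c(D)$. It is *$\lambda$-optimal* if $\bar I+E\ell_{Y_0}(X_0)=g(\lambda)$.

The restriction of such a process to $1,\dots,n$ is a causal kernel. So optimality at $D>D_{\min}$ implies $\lambda$-optimality for every maximizer $\lambda$ in (2.2). For stationary reconstructions, $p_t$ and $\pi_t$ are conditioned on the infinite past. Expanding the entropy rates gives

$$\bar I=I(X_{\le t};Y_t|Y_{<t})\ge I(X_t;Y_t|Y_{<t})=E[H(p_t)-H(\pi_t)].\tag{2.4}$$

**Definition 2.3.** A stationary reconstruction is *realizable with a clock of period $M$* if it has the law of $(X,Y)$, where

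$$Y_t=f(\Theta_t;\,X_t,X_{t-1},\dots;\,U_t,U_{t-1},\dots).$$

Here $f$ is a fixed measurable function, $U$ is i.i.d., $\Theta_t=\Theta_0+t$ is uniform on $\mathbb Z_M$, and $X,U,\Theta_0$ are independent. The case $M=1$ is realization *without a clock*.

## 3. Existence of Optimal Stationary Solutions

This section uses standard compactness and dynamic programming arguments; compare [8, 10, 11].

**Lemma 3.1.** *An optimal stationary reconstruction exists at every $D>D_{\min}$.*

*Proof.* Apply an optimal $n$-step kernel independently to consecutive blocks, with a uniformly random block origin. This is a stationary reconstruction with distortion at most $D$ and rate at most $R_n^c(D)$. The stationary reconstructions form a weakly compact set. On it,
$$\bar I=H(X_1|X_0)-\inf_n\tfrac1nH(X^n|Y^n)$$
is lower semicontinuous. Any limit point is therefore optimal. ∎

Fix $\lambda$ and let $L=\max_y\operatorname{osc}\ell_y/(1-\eta)$. Let $\mathcal W$ be the set of concave functions on $\mathcal S$ with $|W(p)-W(p')|\le\frac L2\|p-p'\|_1$. Define

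$$TW(p)=\inf\sum_j\nu_j\big[H(p)-H(\pi_j)+\langle\pi_j,\ell_{y_j}\rangle+W(\pi_jP)\big],\tag{3.1}$$

where the infimum is over finite convex decompositions $p=\sum_j\nu_j\pi_j$ and letters $y_j$.

**Theorem 3.2.** *There is $W\in\mathcal W$ with $W(\mu)=0$ and $TW=W+g$, where $g=g(\lambda)$. If a sequence of data $(P,\ell)$ converges to data with positive $P$, then the values $g$ converge to the limiting value, and a subsequence of the solutions converges uniformly to a solution for the limit.*

*Proof.* Each $W\in\mathcal W$ is an infimum of linear functions $\langle\cdot,u\rangle$ with $\operatorname{osc}u\le L$. A decomposition of $p$ is a channel $Q$ from $X\sim p$ to $J$, and the entropy terms in (3.1) sum to $I(X;J)=\min_\nu E\,\mathbb D(Q(\cdot|X)\|\nu)$. Minimizing first over $Q$ shows that $TW$ is an infimum of linear functions with vectors
$$-\log\sum_j\nu_j\exp(-\ell_{y_j}-Pu_j).$$
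These have oscillation at most $(1-\eta)L+\eta L$. Thus $T\mathcal W\subset\mathcal W$.

The map $T$ is monotone and commutes with adding constants, so it is nonexpansive in the sup norm. Apply Schauder's theorem to $W\mapsto TW-TW(\mu)$ on the compact convex set $\{W\in\mathcal W:W(\mu)=0\}$. This gives $TW=W+\gamma$ for a constant $\gamma$.

By (2.3) and backward induction, every causal kernel has $n$-step cost at least $T^n0(\mu)$. Conversely, nearly optimal decompositions define causal signals $J_t$ for which (2.3) is an equality, and $I(X^n;Y^n)\le I(X^n;J^n)$. So the minimal cost is $T^n0(\mu)$. This differs from $n\gamma$ by at most $L$, whence $\gamma=g$.

The last assertion follows from the Arzelà–Ascoli theorem and the continuity of (3.1) in $(P,\ell,W)$. ∎

Fix such a $W$ and put $G=W-H$. The arguments below rest on the fact that $W$ is concave while $G$ is convex.

**Lemma 3.3.** *The function $G$ is convex. At each $q\in\mathcal S^\circ$ there are unique vectors $\alpha(q)$ and $u(q)$ such that $\langle\cdot,\alpha(q)\rangle\le G$ and $\langle\cdot,u(q)\rangle\ge W$, with equality at $q$. They satisfy $\alpha(q)=\log q+u(q)$ and $\operatorname{osc}u(q)\le L$. Moreover,*

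$$0\le B(p,q)\triangleq G(p)-\langle p,\alpha(q)\rangle=\mathbb D(p\|q)+W(p)-\langle p,u(q)\rangle\le\mathbb D(p\|q).\tag{3.2}$$

*For $q,q'\in\mathcal S^\circ$ and $\Delta=\alpha(q')-\alpha(q)$,*

$$\langle q'-q,\Delta\rangle\ge\sum_x\min\{q(x),q'(x)\}\,\Delta(x)^2.\tag{3.3}$$

*In particular, $G$ and $W$ are differentiable on $\mathcal S^\circ$, and $\alpha$ is locally Lipschitz.*

*Proof.* By (3.1), $G+g$ is the convex envelope of $\pi\mapsto W(\pi P)-H(\pi)+\min_y\langle\pi,\ell_y\rangle$.

Let $\alpha,u$ be any supporting vectors at $q$. The function $\langle\cdot,u-\alpha\rangle-H$ is nonnegative and vanishes at $q$, which forces $u-\alpha=-\log q$. This proves uniqueness and (3.2). The bound on $\operatorname{osc}u$ follows from the Lipschitz bound on $W$.

By (3.2), $\langle p,\Delta\rangle\le\mathbb D(p\|q)$ for all $p$. Hence $\langle q,e^\Delta\rangle\le1$, and likewise $\langle q',e^{-\Delta}\rangle\le1$. Therefore
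$$\langle q'-q,\Delta\rangle\ge\langle q,e^\Delta-1-\Delta\rangle+\langle q',e^{-\Delta}-1+\Delta\rangle.$$
Both integrands are nonnegative, and their sum is at least $\Delta^2$. ∎

## 4. Necessary Conditions of Optimality and Filter Stability

For $q\in\mathcal S^\circ$ and $y\in\mathcal Y$ define
$$\Phi_{q,y}(\pi)=W(\pi P)-H(\pi)+\langle\pi,\ell_y-\alpha(q)\rangle-g.$$

**Lemma 4.1.** *The function $\Phi_{q,y}$ has a unique minimizer $\pi_y(q)\in\mathcal S^\circ$, and its minimum $S_y(q)$ is nonnegative. With $F_y(q)=\pi_y(q)P$,*

$$\log\pi_y(q)=\alpha(q)-\ell_y-Pu(F_y(q))+g+S_y(q),\tag{4.1}$$

$$\Phi_{q,y}(\pi)=S_y(q)+\Gamma(\pi,\pi_y(q))+B(\pi P,F_y(q)).\tag{4.2}$$

*If $\pi=\pi_y(q)$ and $\tilde\pi=\pi_y(\tilde q)$, then*

$$\Gamma(\pi,\tilde\pi)+\Gamma(\tilde\pi,\pi)+\langle(\pi-\tilde\pi)P,\alpha(\pi P)-\alpha(\tilde\pi P)\rangle=\langle\pi-\tilde\pi,\alpha(q)-\alpha(\tilde q)\rangle.\tag{4.3}$$

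*The maps $\pi_y,F_y,S_y$ are locally Lipschitz.*

*Proof.* The trivial decomposition in (3.1) gives $\Phi_{q,y}(\pi)\ge B(\pi,q)\ge0$. A minimizer is interior, because $W$ is Lipschitz and $H$ has infinite slope at the boundary.

The first-order condition is (4.1), with the constant identified by pairing against the minimizer. Substituting (4.1) into $\Phi_{q,y}$ and using (3.2) gives (4.2). Uniqueness follows from (2.1).

Adding $\Phi_{q,y}(\tilde\pi)-\Phi_{q,y}(\pi)$ to $\Phi_{\tilde q,y}(\pi)-\Phi_{\tilde q,y}(\tilde\pi)$ gives (4.3). Together with (2.1), (3.3) and Pinsker's inequality, it yields
$$(1-\eta)\|\pi-\tilde\pi\|_1\le\|\alpha(q)-\alpha(\tilde q)\|_\infty.$$
The right side also bounds $|S_y(q)-S_y(\tilde q)|$. ∎

The recursion $q\mapsto F_y(q)$ is the optimal filter. It is defined for every letter $y$, including letters that the optimal sensor would never emit at $q$.

**Theorem 4.2.** *Let $(X,Y)$ be a $\lambda$-optimal stationary reconstruction.*

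*(a) Almost surely $S_{Y_t}(p_t)=0$ and $\pi_t=\pi_{Y_t}(p_t)$. With $\nu_t(y)=\Pr(Y_t=y|Y_{<t})$,*

$$\Pr(Y_t=y\,|\,X_{\le t},Y_{<t})=\nu_t(y)\,\frac{\pi_y(p_t)(X_t)}{p_t(X_t)}.\tag{4.4}$$

*(b) Let $q_0$ be any function of $Y_{<0}$, for instance a constant, with values in a compact subset of $\mathcal S^\circ$. Put $\tilde\pi_t=\pi_{Y_t}(q_t)$ and $q_{t+1}=F_{Y_t}(q_t)$. Then*

$$E\,\mathbb D(\pi_t\|\tilde\pi_t)\le\frac{\eta^t}{1-\eta}\,E\,\mathbb D(p_0\|q_0),\qquad t\ge0.$$

*Proof.* Optimality, (2.4) and $EW(p_{t+1})=EW(p_t)$ give
$$g\ge E\big[W(\pi_tP)-H(\pi_t)+\langle\pi_t,\ell_{Y_t}\rangle-G(p_t)\big].$$
Since $q_t$ is a function of $Y_{<t}$, we have $EG(p_t)=EB(p_t,q_t)+E\langle\pi_t,\alpha(q_t)\rangle$. By (4.2),

$$EB(p_t,q_t)\ge E\big[S_{Y_t}(q_t)+\Gamma(\pi_t,\tilde\pi_t)+B(p_{t+1},q_{t+1})\big].\tag{4.5}$$

Take $q_t=p_t$. The left side vanishes, so every term on the right vanishes, and (2.4) is an equality. Thus $Y_t$ is independent of $X_{<t}$ given $(X_t,Y_{<t})$. Bayes' rule gives (a).

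For general $q_t$, contraction of relative entropy and (3.2) give
$$\eta\,\Gamma(\pi_t,\tilde\pi_t)\ge(1-\eta)\,\mathbb D(p_{t+1}\|q_{t+1})\ge(1-\eta)B(p_{t+1},q_{t+1}).$$
Multiplying (4.5) by $\eta$ yields $EB(p_{t+1},q_{t+1})\le\eta\,EB(p_t,q_t)$. Finally, (2.1) and (4.5) give
$$(1-\eta)E\,\mathbb D(\pi_t\|\tilde\pi_t)\le EB(p_t,q_t)\le\eta^tE\,\mathbb D(p_0\|q_0).\qquad∎$$

**Remark 4.3.** By (4.1), the kernel (4.4) is proportional to $\nu_t(y)\exp\{-\lambda\rho(x,y)-Pu(F_y(p_t))(x)\}$. This is the formula of [1] with the cost-to-go term known from finite horizons [5, 6, 7]. For a fixed sensor, relative entropy is a Lyapunov function of the filter [15]. In (b) its place is taken by $B$, the Bregman divergence of $W-H$.

**Definition 4.4.** A $\lambda$-optimal stationary reconstruction is *regular* if, for some solution $W$, the vectors $\{\pi_y(q):S_y(q)=0\}$ are linearly independent at every $q$ in the support of the law of $p_0$. A reconstruction optimal at $D$ is regular if this holds for some maximizer in (2.2).

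## 5. Periodicity of the Optimal Reconstruction

Fix $m\ge2$, $k=120$ and $\theta=3/4$. Consider the directed graph on $\mathbb Z_m\times\{1,\dots,k\}$ with an edge $x=(\varphi,a,a')$ from $x^-=(\varphi,a)$ to $x^+=(\varphi+1,a')$, for all $\varphi,a,a'$. Call $\varphi=\varphi(x)$ the *phase* of $x$.

Let $\mathcal X=\mathcal Y$ be the edge set, so that $N=mk^2$, and put

$$P_*(x,x')=\frac\theta k\mathbf 1\{x'^-=x^+\}+\frac{1-\theta}N,\qquad\rho_*(x,y)=\mathbf 1\{x\ne y\}.$$

The source walks on the graph and restarts from a uniform edge with probability $1/4$. Its invariant law is uniform.

The reconstruction *slips* at time $t$ if $Y_t^-\ne Y_{t-1}^+$. Let $J_n$ be the number of slips at times $2,\dots,n$.

**Theorem 5.1.** *There is $D_0<1-1/N$ with the following property. For every compact interval $\mathcal I\subset(D_0,1-1/N)$ there are a neighbourhood $\mathcal O$ of $(P_*,\rho_*)$ and constants $c,C>0$ such that, for all $(P,\rho)\in\mathcal O$ and $D\in\mathcal I$:*

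*(a) For every $n$, every causal kernel with average distortion at most $D$ satisfies*
$$I(X^n;Y^n)\ge nR^c(D)+c\,EJ_n-C.$$

*(b) Every stationary reconstruction optimal at $D$ is regular and never slips. In particular, almost surely*
$$\varphi(Y_t)=\varphi(Y_0)+t\pmod m\qquad\text{for all }t.$$

The neighbourhood is taken among all transition and distortion matrices, so the conclusion does not depend on a symmetry of the source. The proof solves the problem exactly at $(P_*,\rho_*)$ and then perturbs the dual solution.

### 5.1. A Lower Bound

For vectors $\alpha,\alpha'$ define
$$\Lambda(\alpha,y,\alpha')=\min_\pi\big\{H(\pi P)-H(\pi)+\langle\pi,\ell_y-\alpha\rangle+\langle\pi P,\alpha'\rangle\big\}.$$
This is continuous in $(P,\ell,\alpha,\alpha')$, and it is unchanged when the same constant is added to $\alpha$ and $\alpha'$. By (4.2),

$$\Lambda\big(\alpha(q),y,\alpha(F_y(q))\big)=g+S_y(q)\ge g.\tag{5.1}$$

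**Lemma 5.2.** *Let $\alpha_t$, $1\le t\le n+1$, be functions of $Y^{t-1}$ with $\|\alpha_t\|_\infty\le A$. For every causal kernel,*
$$I(X^n;Y^n)+\sum_tE\ell_{Y_t}(X_t)\ge\sum_tE\Lambda(\alpha_t,Y_t,\alpha_{t+1})-2A-\log N.$$

*Proof.* Insert $\pi=\pi_t$ in the definition of $\Lambda$ and use (2.3). Since $E\langle\pi_t,\alpha_t\rangle=E\langle p_t,\alpha_t\rangle$, the terms $H(p_t)+\langle p_t,\alpha_t\rangle$ telescope. ∎

### 5.2. Exact Solution for the Unperturbed Source

For small $\lambda$, define $r,Z_0,Z_1,f_0,f_1$ by

$$Z_0=\frac{k-1+r}k,\qquad Z_1=\frac{k-1+e^\lambda r}k,\qquad r=(Z_1/Z_0)^\theta,$$

$$f_1+(k-1)f_0=k,\qquad f_1=1-\theta+\frac{\theta r}k\Big[(k-1)\frac{f_0}{Z_0}+e^\lambda\frac{f_1}{Z_1}\Big].\tag{5.2}$$

The implicit function theorem gives an analytic solution, with all five quantities equal to $1$ at $\lambda=0$. Writing a dot for the derivative at $\lambda=0$,

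$$\dot r=\frac\theta k,\qquad\dot Z_0=\frac\theta{k^2},\qquad\dot Z_1=\frac\theta{k^2}+\frac1k,\qquad\dot f_1=\frac{\theta(1+\theta)}k\Big(1-\frac1k\Big).\tag{5.3}$$

Let $b=(\psi,i)$ be a vertex and $y=(\psi,i,i')$ an edge leaving it. We define $p^b,\pi^y,u^b$ at $x=(\varphi,a,a')$.

If $\varphi\ne\psi$, put $p^b(x)=\pi^y(x)=1/N$ and $u^b(x)=0$. If $\varphi=\psi$, put $\iota=\mathbf 1\{a=i\}$ and

$$p^b(x)=\frac{f_\iota}N,\qquad\pi^y(x)=\frac{f_\iota}{NZ_\iota}\big(re^{\lambda\iota}\big)^{\mathbf 1\{a'=i'\}},\qquad u^b(x)=-\log Z_\iota-\frac\theta{1-\theta}\log Z_0.$$

Let $\alpha^b=\log p^b+u^b$.

**Proposition 5.3.** *There is $\lambda_0>0$ such that, for the data $(P_*,\rho_*)$ and $0<\lambda<\lambda_0$,*

$$g(\lambda)=\lambda-\frac1m\Big[\log Z_0+\frac{1-\theta}k\log\frac{Z_1}{Z_0}\Big].\tag{5.4}$$

*This value is attained by a stationary reconstruction in which $Y$ is the uniform random walk on the graph, $p_t=p^{Y_{t-1}^+}$ and $\pi_t=\pi^{Y_t}$. Moreover,*

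$$\Lambda(\alpha^b,y,\alpha^{y^+})>g(\lambda)\qquad\text{whenever }b\ne y^-.\tag{5.5}$$

*Finally, $g'$ decreases strictly on $(0,\lambda_0)$, starting from $g'(0)=1-1/N$.*

*Proof.* Let $\gamma$ be the right side of (5.4).

*Step 1: the value $\gamma$ is attained.* Averaging $\pi^y(x)$ over $a'$, or over $i'$, gives $p^{y^-}(x)$. Hence $\pi^y$ is a probability vector under which $x^-$ has the same law as under $p^{y^-}$, and
$$p^b=\frac1k\sum_{y^-=b}\pi^y.$$
Equation (5.2) states that $\pi^yP_*=p^{y^+}$. From $\log r=\theta\log(Z_1/Z_0)$ we get
$$-P_*u^{y^+}(x)=\mathbf 1\{\varphi=\psi\}\Big[\mathbf 1\{a'=i'\}\log r+\frac\theta{1-\theta}\log Z_0\Big]+\lambda-\gamma.$$
Consequently,

$$\log\pi^y=\alpha^{y^-}-\ell_y-P_*u^{y^+}+\gamma.\tag{5.6}$$

Given $Y_{t-1}^+=b$ and $X_t=x$, choose an edge $y$ leaving $b$ with probability $\pi^y(x)/(kp^b(x))$. The law under which $b$ is uniform and $x\sim p^b$ is invariant. In the resulting stationary process, induction shows that $Y$, $p_t$ and $\pi_t$ are as stated. Its rate is $E\log(\pi_t(X_t)/p_t(X_t))$, which equals $\gamma-E\ell_{Y_t}(X_t)$ by (5.6).

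*Step 2: slips are costly.* By (5.6), with $\Delta=\alpha^{y^-}-\alpha^b$,

$$\Lambda(\alpha^b,y,\alpha^{y^+})-\gamma=\min_\pi\{\Gamma(\pi,\pi^y)+\langle\pi,\Delta\rangle\}.\tag{5.7}$$

This vanishes if $b=y^-$. For $b\ne y^-$ we expand it in $\lambda$.

Use the inner product $(z,z')=\frac1N\sum_xz(x)z'(x)$, with norm $|\cdot|$. Let $\Pi$ be the orthogonal projection onto functions of $x^+$. For $z$ of mean zero,

$$|zP_*|=\theta|\Pi z|.\tag{5.8}$$

For a vertex $v$, let $\chi_v$ be the indicator that $x^-$ has the same phase as $v$, and let $\xi_v=\mathbf 1\{x^-=v\}-\chi_v/k$. Then $\Pi\chi_v=\chi_v$ and $\Pi\xi_v=0$. From (5.3),
$$N\dot p^v=\beta\xi_v,\qquad\dot\alpha^v=\tau\xi_v-\sigma\chi_v,$$
where
$$\beta=\frac{\theta(1+\theta)}k,\qquad\tau=\beta-\frac1k=\frac5{16k},\qquad\sigma=\frac1{(1-\theta)k^2}=\frac4{k^2}.$$

Put $\xi=\xi_{y^-}-\xi_b$ and $\chi=\chi_{y^-}-\chi_b$. The vector $\Delta$ has mean zero and depends only on $x^-$. Since $|\xi_{y^-}|=|\xi_b|$,
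$$\langle\pi^y,\Delta\rangle=\langle p^{y^-},\Delta\rangle=\tfrac12\lambda^2\beta\tau|\xi|^2+O(\lambda^3).$$

By (2.1) and Pinsker's inequality, the minimizer in (5.7) has the form $\pi^y+\lambda z/N$, with $z$ of mean zero and bounded as $\lambda\to0$. For such $z$, the objective exceeds $\langle\pi^y,\Delta\rangle$ by
$$\lambda^2\Big[\tfrac12|z|^2-\tfrac12\theta^2|\Pi z|^2+(z,\tau\xi-\sigma\chi)\Big]+O(\lambda^3).$$
The minimum of the bracket is $-\frac12\tau^2|\xi|^2-\sigma^2|\chi|^2/(2(1-\theta^2))$. So (5.7) equals
$$\lambda^2\Big[\frac\tau{2k}|\xi|^2-\frac{\sigma^2}{2(1-\theta^2)}|\chi|^2\Big]+O(\lambda^3).$$

If $b$ and $y^-$ have the same phase, then $\chi=0$ and the coefficient of $\lambda^2$ is positive. Otherwise $|\xi|^2=2(k-1)/(mk^2)$ and $|\chi|^2=2/m$. The coefficient is then
$$\frac1{mk^4}\Big[\frac{5\cdot119}{16}-\frac{256}7\Big]=\frac{69}{112\,mk^4}>0.$$

*Step 3: conclusion.* For small $\lambda$, Lemma 5.2 with $\alpha_t=\alpha^{Y_{t-1}^+}$ gives $g\ge\gamma$. With Step 1 this proves (5.4) and (5.5).

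The distortion of a $\lambda$-optimal reconstruction is a supergradient of $g$ at $\lambda$. So the rate in Step 1 is $g-\lambda g'$. This rate is positive, so the concave analytic function $g$ is not linear, and $g'$ decreases strictly. The value $g'(0)$ follows from (5.3). ∎

### 5.3. Perturbation of the Source

The strict inequality (5.5) must survive along every output sequence, so the average contraction of Theorem 4.2 is not enough. The next lemma gives contraction for each letter separately. The strategy resembles stability arguments for periodic optimal orbits in ergodic optimization [18].

**Lemma 5.4.** *There is $\varepsilon>0$ with the following property. If $\|P-P_*\|$, $\max_y\operatorname{osc}\ell_y$, $\operatorname{osc}\alpha(q)$ and $\operatorname{osc}\alpha(\tilde q)$ are at most $\varepsilon$, then for every $y$,*
$$|\alpha(F_y(q))-\alpha(F_y(\tilde q))|\le\tfrac45\,|\alpha(q)-\alpha(\tilde q)|.$$

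*Proof.* Let $\Delta'$ and $\Delta$ be the differences on the left and on the right. Take $\pi,\tilde\pi$ as in (4.3) and put $z=N(\pi-\tilde\pi)$.

By (4.1) and $\operatorname{osc}u\le L$, all entries of $\pi,\tilde\pi,\pi P,\tilde\pi P$ are $(1+o(1))/N$, uniformly as $\varepsilon\to0$. By (5.8), the two $\Gamma$ terms in (4.3) therefore sum to at least $(1-\theta^2-o(1))|z|^2$. By (3.3), the third term is at least $(1-o(1))|\Delta'|^2$. Hence
$$(1-o(1))|\Delta'|^2\le|z||\Delta|-\big(\tfrac7{16}-o(1)\big)|z|^2\le\big(\tfrac47+o(1)\big)|\Delta|^2.$$
Since $4/7<16/25$, the claim follows. ∎

*Proof of Theorem 5.1.* Decrease $\lambda_0$ so that $\lambda<\varepsilon/2$ and $\operatorname{osc}\alpha^b<\varepsilon/2$ for $\lambda<\lambda_0$. Put $D_0=g'(\lambda_0-)$.

Let $(P_j,\rho_j)\to(P_*,\rho_*)$ and $D_j\in\mathcal I$. It suffices to prove (a) and (b) along a subsequence, with constants independent of $j$. An index $j$ marks the objects of the $j$th problem.

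We may assume $D_j\to D=g'(\lambda)$ with $0<\lambda<\lambda_0$. Let $\lambda_j$ be a maximizer in (2.2) for $D_j$. The concave functions $g_j$ converge pointwise to $g$, and $\lambda$ is the unique limiting maximizer, so $\lambda_j\to\lambda$.

By Theorem 3.2 we may also assume that the solutions $W_j$ at $\lambda_j$ converge uniformly to a solution $W$ at $\lambda$. The functions $G_j$ are convex and their limit is differentiable, so $\alpha_j\to\alpha$ locally uniformly on $\mathcal S^\circ$.

*Step 1: identification of the limit.* Apply Theorem 4.2(a) to the process of Proposition 5.3. It gives $\pi_y(p^{y^-})=\pi^y$ and $S_y(p^{y^-})=0$.

Put $w_b=\alpha(p^b)-\alpha^b$. Comparing (4.1) with (5.6) gives $w_{y^-}=P_*w_{y^+}$ for every edge $y$. Thus $\max_b\operatorname{osc}w_b\le\theta\max_b\operatorname{osc}w_b$, and every $w_b$ is a constant vector. The graph is connected, so the constants agree. By (5.5) there is $c>0$ with

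$$\Lambda\big(\alpha(p^b),y,\alpha(p^{y^+})\big)\ge g+2c\qquad\text{whenever }b\ne y^-.\tag{5.9}$$

Uniform convergence of the objectives and uniqueness of the limiting minimizer give $F_{j,y}(p^{y^-})\to p^{y^+}$. Therefore
$$\delta_j\triangleq\max_y\big|\alpha_j(F_{j,y}(p^{y^-}))-\alpha_j(p^{y^+})\big|\to0.$$

*Step 2: proof of (a).* Given any output sequence, define a filter that is reset at each slip. Let $q_1$ be uniform. If $t=1$ or a slip occurs at $t$, put $q_{t+1}=p^{Y_t^+}$. Otherwise put $q_{t+1}=F_{j,Y_t}(q_t)$.

For large $j$, induction gives

$$\big|\alpha_j(q_{t+1})-\alpha_j(p^{Y_t^+})\big|\le5\delta_j\qquad\text{for all }t\ge1.\tag{5.10}$$

Indeed, the left side is zero after a reset. At any other step, the previous bound makes Lemma 5.4 applicable, and the left side is at most $\frac45\cdot5\delta_j+\delta_j$.

Apply Lemma 5.2 to the uniformly bounded vectors $\alpha_j(q_t)$. A step $t\ge2$ without a slip contributes at least $g_j(\lambda_j)$, by (5.1). For large $j$ a slip contributes at least $g_j(\lambda_j)+c$, by (5.9), (5.10) and continuity of $\Lambda$. Hence
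$$I(X^n;Y^n)\ge n\big(g_j(\lambda_j)-\lambda_jD_j\big)+c\,EJ_n-C,$$
with $C$ independent of $n$ and $j$. This is (a).

*Step 3: proof of (b).* Divide (a) by $n$ and let $n\to\infty$. An optimal stationary reconstruction must have slip probability zero.

Start its filter in the remote past, from $p^b$ at the current vertex $b$. By (5.10) and Theorem 4.2(b), each $q$ in the support of the law of $p_0$ satisfies $|\alpha_j(q)-\alpha_j(p^b)|\le5\delta_j$ for some $b$. Uniformly over such $q$, we then have $S_{j,y}(q)\to S_y(p^b)$ and $\pi_{j,y}(q)\to\pi_y(p^b)$.

If $y^-\ne b$, then $S_y(p^b)\ge2c$, by (5.9) and $G\ge\langle\cdot,\alpha(p^{y^+})\rangle$. The $k$ vectors $\pi^y$ with $y^-=b$ are linearly independent: on the edges leaving $b$, they form a positive multiple of $\mathbf 1\mathbf 1^{\mathsf T}+(re^\lambda-1)\mathrm{Id}$. Independence is an open condition, so regularity follows for large $j$. ∎

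**Remark 5.5.** The effect is also present in the finite-horizon problem of [1]. Put $L_1=\max_y\operatorname{osc}\rho(\cdot,y)/(1-\eta)$. The bound $T^n0(\mu)\le ng+\lambda L_1$ and duality give $R_n^c(D)\le R^c(D-L_1/n)=R^c(D)+O(1/n)$. By (a), an optimal $n$-step kernel has a bounded expected number of slips, although the source slips a number of times proportional to $n$.

## 6. Realization of the Causal Rate Distortion Function

**Corollary 6.1.** *In the setting of Theorem 5.1, an optimal stationary reconstruction is realizable with a clock of period $M$ only if $m$ divides $M$. In particular, none is realizable without a clock.*

*Proof.* Given $\Theta_0$, the sequence $(Y_{Mt})_t$ is a factor of the $M$-step shift of $(X,U)$, which is mixing. By Theorem 5.1(b), $\exp(2\pi\mathrm i\,\varphi(Y_0)/m)$ is an eigenfunction of this shift, with eigenvalue $\exp(2\pi\mathrm i\,M/m)$. A mixing system has no eigenvalue other than $1$. ∎

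The kernel of Proposition 5.3 is a time-invariant recursion, but it stores the clock in its last output and never forgets its initial phase. The corollary says that no optimal system can dispense with such a state. The next theorem shows that, for regular solutions, nothing more is needed. Its proof combines filter stability with a compactness argument of Doeblin–Fortet type [19] and the two-copy argument of Yamada and Watanabe [20].

**Theorem 6.2.** *For any source and distortion as in Section 2, every ergodic, regular, $\lambda$-optimal stationary reconstruction is realizable with a clock of finite period.*

*Proof.* Let $K\subset\mathcal S^\circ$ be the compact support of the law of $p_0$. The constant $C$ may change from line to line.

*Step 1: a Lipschitz kernel.* By Theorem 4.2(a) and continuity, each $q\in K$ has a convex decomposition $q=\sum_y\nu_y(q)\pi_y(q)$ over the letters with $S_y(q)=0$. Regularity makes it unique.

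Near a point $q^0\in K$, only letters with $S_y(q^0)=0$ can occur, and their vectors $\pi_y(q)$ remain independent. So $\nu$ is locally Lipschitz, and hence Lipschitz on $K$.

Thus $p_t$ is a Markov chain that emits $y$ and moves from $q$ to $F_y(q)$ with probability $\nu_y(q)$. By continuity, it stays in $K$ from every starting point in $K$. The kernel (4.4) is
$$Q(y|x,q)=\nu_y(q)\pi_y(q)(x)/q(x).$$
It is Lipschitz in $q$, and positive exactly when $\nu_y(q)>0$.

*Step 2: nearby priors.* Evaluate (4.2) at $\pi=\pi_y(p)$ and average with weights $\nu_y(p)$. The left side averages to $B(p,q)$. So (4.5) holds for the chain started at any $p\in K$, with $q_t$ started at $q\in K$ and driven by the same letters.

The proof of Theorem 4.2(b), Pinsker's inequality and $\mathbb D(p\|q)\le C\|p-q\|_1^2$ now give

$$\sum_{t\ge0}E_p\|p_t-q_t\|_1\le C\|p-q\|_1.\tag{6.1}$$

Couple the letters of the chains started at $p$ and $q$ maximally at each step. By (6.1), the probability that they ever disagree is at most $C\|p-q\|_1$. So the law of the entire output sequence is Lipschitz in the starting point, in total variation. Likewise, for Lipschitz $h$, the functions $q\mapsto E_qh(p_t)$ are Lipschitz uniformly in $t$.

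*Step 3: the clock.* Let $A_1,\dots,A_l$ be disjoint events of positive probability in the future tail $\sigma$-field of $Y$. By Step 2, $\Pr(A_i|Y_{<t})$ is a $C$-Lipschitz function of $p_t$. It converges almost surely to $\mathbf 1_{A_i}$. So $K$ contains $l$ points at mutual distance at least $1/(3C)$, and $l$ is bounded.

The tail therefore has finitely many atoms, say $M$. By ergodicity the shift permutes them cyclically, which defines $\Theta_t=\Theta_0+t\in\mathbb Z_M$. The quantity $E\max_i\Pr(\Theta_t=i|p_t)$ is independent of $t$ and tends to $1$. Hence $\Theta_t$ is a function of $p_t$.

Let $K_i$ be the support of the law of $p_0$ given $\Theta_0=i$. Under this conditioning, the $M$-step shift of $Y$ has trivial tail and is mixing. With the equicontinuity from Step 2, this gives, for Lipschitz $h$,

$$E_qh(p_{Mn})\to E[h(p_0)|\Theta_0=i]\quad\text{uniformly in }q\in K_i.\tag{6.2}$$

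*Step 4: the noise.* Let $U=(x_0,\zeta,V_0,V_1)$ have independent components, with $x_0$ uniform on $\mathcal X$ and the others uniform on $[0,1]$. Define $\Upsilon(x,q,U)$ by applying the quantile function of $Q(\cdot|x,q)$ to $V_1$ if $q(x_0)>\zeta$, and to $V_0$ otherwise. Two priors use different variables with probability $\|q-q'\|_1/N$. Hence:

(i) $\Pr\{\Upsilon(x,q,U)\ne\Upsilon(x,q',U)\}\le C\|q-q'\|_1$.

(ii) If $q\ne q'$, every pair of outputs $(y,y')$ with $\nu_y(q)\nu_{y'}(q')>0$ has positive probability.

Construct the stationary Markov chain $(X_t,p_t)$ with $Y_t=\Upsilon(X_t,p_t,U_t)$ and $p_{t+1}=F_{Y_t}(p_t)$, drawing a fresh $U_t$ at each step. The pair $(X,Y)$ has the given law, and $U$ is independent of $X$.

The clock is independent of $(X,U)$. Indeed, the conditional expectation of a nontrivial character of $\Theta_0$ given $(X,U)$ satisfies an eigenvalue equation for a mixing system, so it vanishes.

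*Step 5: synchronization.* Take two copies $(p,Y)$ and $(p',Y')$ that are conditionally independent given $(\Theta,X,U)$. The conditional law of $p_{\le t}$ depends only on $(\Theta,X_{\le t},U_{<t})$. Therefore $(X_t,p_t,p'_t)$ is a stationary Markov chain driven by the common source and noise, and $p_t,p'_t\in K_{\Theta_t}$.

Let $A$ be the event that $Y_t=Y'_t$ for all large $t$. Start the chain at $(x,q,q')$. The law of the first copy is at most $1/q(x)$ times its law when $X_0\sim q$. So by (i) and (6.1), the two outputs ever disagree with probability at most $C\|q-q'\|_1$. Thus $A$ has positive probability when $\|q-q'\|_1\le d$, for some fixed $d>0$.

Now let $q,q'\in K_i$ be arbitrary. By (6.2), there are two words of equal length and positive probability that lead from $q$ and $q'$ into a common ball of diameter $d$. By (ii), with positive probability the two copies follow these words to the end, or until their priors coincide. So $A$ has positive probability from every such state.

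The variable $\Pr(A|X_t,p_t,p'_t)$ converges to $\mathbf 1_A$, and its law does not depend on $t$. It is therefore $\{0,1\}$-valued. Being positive, it equals $1$. Hence $\Pr(A)=1$, and stationarity gives $Y_0=Y'_0$ almost surely.

The conditional law of $Y_0$ given $(\Theta,X,U)$ is thus a point mass. It depends only on $(\Theta_0,X_{\le0},U_{\le0})$, which yields $f$. ∎

Besides the open sets of Theorem 5.1, regularity is automatic in two cases.

**Proposition 6.3.** *Let $\lambda>0$. Every $\lambda$-optimal stationary reconstruction is regular if either*

*(a) $|\mathcal Y|=2$ and the two columns of $\rho$ differ, or*

*(b) $\rho$ is the Hamming distortion and $e^\lambda>N-1$.*

*Proof.* (a) If both letters have $S_y(q)=0$ and the same $\pi_y(q)$, then (4.1) forces equal columns. Two distinct probability vectors are linearly independent.

(b) Suppose $S_y(q)=0$, and put $\pi=\pi_y(q)$. For $x\ne y$ and every $\pi'$, concavity of $W$ and (4.1) give
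$$0\le\Phi_{q,x}(\pi')\le\mathbb D(\pi'\|\pi)+\langle\pi',\ell_x-\ell_y\rangle.$$
Hence $\langle\pi,e^{\ell_y-\ell_x}\rangle\le1$, which reads $\pi(x)\le e^{-\lambda}\pi(y)$. The square matrix $(\pi_y(q)(x))$, indexed by the letters with $S_y(q)=0$, is therefore strictly diagonally dominant. ∎

**Remark 6.4.** Theorem 6.2 needs some hypothesis, since a choice between duplicate letters can follow an arbitrary stationary pattern. Whether, without regularity, *some* $\lambda$-optimal reconstruction is always realizable with a finite clock is not settled here.
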